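# The Accuracy Threshold of Approximate Balanced Truncation in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced truncation of a large system is usually performed with approximations of the Gramians from below. For continuous-time systems with a gap in the Hankel singular values, Zhang and Li bounded the effect of Gramian errors of size $\epsilon$ by an additive term $O(\epsilon^{1/4})$, and they proposed an extension to discrete time. We determine, up to absolute constants, how much of the classical $\mathcal H_\infty$ error bound such an extension can retain.

Consider a stable minimal discrete-time system whose Gramians are approximated from below with sufficiently small normalized errors $\alpha\ge\beta$. Let $T$ bound its memory, a settling time measured at the level of the last retained Hankel singular value. If $\sqrt\alpha\,\beta T^2$ exceeds an absolute constant, the error can be infinite. If it is below another absolute constant, the reduced model is stable and the classical bound holds up to a factor $\sqrt{1+O(\alpha T)}$, with no additive term and no gap condition. The term $\alpha T$ is of optimal order. For equal errors the threshold is thus of order $T^{-4/3}$. In continuous time, an example with two states rules out such a gap-free bound for ordinary truncation, but the bound holds for a shifted variant that uses the same Gramian factors.

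**Keywords:** model reduction, balanced truncation, approximate Gramian, Hankel singular value, stability, lower bound

**Mathematics Subject Classification:** 93B11, 93B40, 93C55

## 1 Introduction

Balanced truncation replaces a stable linear system by a stable system of lower order $r$, with an error of at most twice the sum of the discarded Hankel singular values $\sigma_{r+1},\dots,\sigma_n$ [1, 3, 4, 10, 13]. We are mainly concerned with the discrete-time system
$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=C^{\rm T}x_k, \tag{1.1}
$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{n\times p}$. The classical guarantee presupposes exact Gramians. For large $n$ one has only approximations, such as the Smith or ADI iterates, which approach the Gramians from below.

Gugercin, Sorensen and Antoulas [8] gave an early analysis of the resulting models. The work closest to ours is that of Zhang and Li [15], who treat continuous-time systems with Gramian errors of norm at most $\epsilon$. They require $\sqrt\epsilon$ to be small compared with the gap $\sigma_r-\sigma_{r+1}$ and with a stability margin of the exact reduced model. They then show that the Hankel-norm and $\mathcal H_2$-norm errors grow by at most $O(\epsilon^{1/4})$. They find this rate disappointing, and they close by suggesting an extension to discrete time.

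More recently, Reis [14] proved $\mathcal H_\infty$ convergence of ADI-based models to exact balanced truncation, again under a gap condition. Perturbation bounds for the singular values appear in [6, 12], and gap-dependent bounds for the projection subspaces in [12]. We are not aware of an earlier gap-free multiplicative form of the classical bound for general approximations from below, or of a lower bound on the accuracy that it requires.

We prove both for (1.1), and the two match up to absolute constants (Theorem 3.1). Let $\alpha\ge\beta$ be the normalized errors (3.1) of two approximations from below, assumed sufficiently small, and let $T$ bound the memory (2.3) of the system.

- Stability is governed by $\sqrt\alpha\,\beta T^2$. It is guaranteed when this number is small, and it can fail with four states when the number is large.
- When $\sqrt\alpha\,\beta T^2$ is small, the worst ratio of the error to the classical bound is $\sqrt{1+\Theta(\alpha T)}$.

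We compare the error with the classical bound directly, without requiring the approximate and exact reduced models to be close. Drineas and Ipsen [2] use the same distinction to avoid gaps in low-rank matrix approximation.

Section 2 recalls balanced truncation and defines the memory. Section 3 describes the approximate method and states the main theorem. Section 4 contains the examples and Section 5 the matching upper bound. Section 6 returns to the continuous-time setting of [15], and Section 7 concludes. A lemma on Lyapunov inequalities is proved in the appendix.

**Notation.** $\|\cdot\|_2$ is the Euclidean or spectral norm, $(\cdot)^{\rm H}$ is the conjugate transpose, and $\preceq$ is the Loewner order. For $G\succ0$ we put $\|x\|_G=(x^{\rm H}Gx)^{1/2}$. Real eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order. The vector $[v;w]$ is $v$ stacked on $w$, and $e_j$ is the $j$th coordinate vector. We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$.

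## 2 Review of balanced truncation

Throughout, (1.1) is stable, controllable and observable, and $1\le r<n$.

### 2.1 The classical bound

The transfer function is $H(z)=C^{\rm T}(zI-A)^{-1}B$, with $\|H\|_{\mathcal H_\infty}=\sup_{|z|>1}\|H(z)\|_2$. This norm dominates the Hankel norm. The Gramians $P,Q\succ0$ solve
$$
P=APA^{\rm T}+BB^{\rm T},\qquad Q=A^{\rm T}QA+CC^{\rm T}, \tag{2.1}
$$
and the Hankel singular values are $\sigma_j=\lambda_j(PQ)^{1/2}$. The balanced truncation $H_{\rm bt}$ of order $r$ is stable [13] and satisfies [1, 10]
$$
\|H-H_{\rm bt}\|_{\mathcal H_\infty}\le2\sum_{j>r}\sigma_j. \tag{2.2}
$$

### 2.2 The memory of a system

The number $\gamma_k=\|Q^{1/2}A^kP^{1/2}\|_2$ is the Hankel norm of the impulse response after its first $k$ terms have been shifted out. Define the *memory*
$$
T_r=\sum_{k=0}^\infty\min\{1,\gamma_k/\sigma_r\}\ \ge 1. \tag{2.3}
$$
It depends only on $H$ and $r$. If $\|A^k\|_2\le\kappa\rho^k$ for all $k\ge0$, with $\rho<1$, then splitting the sum gives
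$$
T_r\le1+\frac1{1-\rho}\left(1+\ln\frac{\kappa\sqrt{\|P\|_2\|Q\|_2}}{\sigma_r}\right). \tag{2.4}
$$

By (2.1), $A$ is a contraction in both $\|\cdot\|_Q$ and $\|\cdot\|_{P^{-1}}$. Also $\|A^kx\|_Q\le\gamma_k\|x\|_{P^{-1}}$. Therefore
$$
\sum_{k=0}^\infty\|A^kx\|_Q\le T_r\max\{\|x\|_Q,\ \sigma_r\|x\|_{P^{-1}}\}. \tag{2.5}
$$
The same inequality holds for $A^{\rm T}$ with $P$ and $Q$ interchanged.

## 3 Approximate balanced truncation

As in [15], we are given $\widetilde P=\widetilde S\widetilde S^{\rm T}$ and $\widetilde Q=\widetilde R\widetilde R^{\rm T}$ that approximate the Gramians from below. We normalize their errors by
$$
\begin{aligned}
&0\preceq\widetilde P\preceq P,&&\|P-\widetilde P\|_2\,\|Q\|_2\le\alpha\,\sigma_r^2,\\
&0\preceq\widetilde Q\preceq Q,&&\|Q-\widetilde Q\|_2\,\|P\|_2\le\beta\,\sigma_r^2.
\end{aligned} \tag{3.1}
$$
Let $\tilde\sigma_j$ be the singular values of $\widetilde S^{\rm T}\widetilde R$, so that $\tilde\sigma_j^2=\lambda_j(\widetilde P\widetilde Q)$. Two applications of Weyl's inequality give
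$$
(1-\alpha-\beta)\sigma_r^2\le\tilde\sigma_r^2\le\sigma_r^2. \tag{3.2}
$$
For $\alpha+\beta<1$, take $r$ leading singular triplets $(\widetilde U_1,\widetilde\Sigma_1,\widetilde V_1)$ of $\widetilde S^{\rm T}\widetilde R$ and set
$$
X=\widetilde S\widetilde U_1\widetilde\Sigma_1^{-1/2},\qquad Y=\widetilde R\widetilde V_1\widetilde\Sigma_1^{-1/2},\qquad
\widetilde H_{\rm bt}(z)=C^{\rm T}X(zI-Y^{\rm T}AX)^{-1}Y^{\rm T}B. \tag{3.3}
$$
Then $Y^{\rm T}X=I_r$, $\widetilde PY=X\widetilde\Sigma_1$ and $\widetilde QX=Y\widetilde\Sigma_1$.

The best factor by which (2.2) can be corrected is
$$
\varrho(\alpha,\beta,T)=\sup\frac{\|H-\widetilde H_{\rm bt}\|_{\mathcal H_\infty}}{2\sum_{j>r}\sigma_j}.
$$
The supremum is over all systems (1.1) and orders $r$ with $T_r\le T$, all approximations satisfying (3.1), and all choices of leading singular triplets. Transposing the system interchanges $\alpha$ and $\beta$, so we may assume $\alpha\ge\beta$.

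**Theorem 3.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $0<\alpha\le c_0$, $0\le\beta\le\alpha$ and $T>1$, and put*
$$
\mu=\sqrt\alpha\,\beta\,T^2 .
$$

*(a) If $\mu\le c_0$, then every reduced model in the definition of $\varrho$ is stable, and*
$$
\sqrt{1+\alpha T/4}\ \le\ \varrho(\alpha,\beta,T)\ \le\ \sqrt{1+c_1\alpha T}.
$$

*(b) If $\mu\ge c_1$, then $\varrho(\alpha,\beta,T)=\infty$.*

The theorem follows by combining Theorems 4.1, 4.2, 5.1 and 5.2.

**Remark 3.1.** For $\alpha=\beta$, the two conditions say that $\alpha T^{4/3}$ is small or large. In case (a) we then have $\alpha T=\alpha^{1/4}\mu^{1/2}\ll1$. So the classical bound survives almost unchanged up to a constant fraction of the tolerance at which the error can be infinite. For $\beta\ll\alpha$ there is also an intermediate regime, in which stability is guaranteed but a large factor of order $\sqrt{\alpha T}$ is lost.

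## 4 Lower bounds

### 4.1 Loss of stability

The first example has an oscillation that decays at a rate of order $h$, while its truncation decays only at the rate $h^2$. Two further states with small Hankel singular values turn the Gramian errors into a pole shift of order $\sqrt\alpha\,\beta$.

**Theorem 4.1.** *There is an absolute constant $c_1$ such that the following holds whenever $0<\beta\le\alpha\le1/50$, $T>1$ and $\sqrt\alpha\,\beta T^2\ge c_1$. Some system with $n=4$, $m=p=3$,*
$$
\|P\|_2=\|Q\|_2=\sigma_1=1>\sigma_2,\qquad T_1\le T,
$$
*has approximations satisfying (3.1) with $r=1$ for which $\widetilde H_{\rm bt}$ has a pole at $z=1$. Other such approximations give stable models with arbitrarily large errors in the $\mathcal H_\infty$, Hankel and $\mathcal H_2$ norms.*

*Proof.* After halving $\alpha$ and $\beta$, it suffices to assume $\alpha\le1/100$ and to produce Gramian errors of at most $2\alpha$ and $2\beta$.

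For small $h>0$ let $\sigma=1-\sqrt h$ and
$$
A_s=\begin{bmatrix}1-h^2&-h\\h&1-h\end{bmatrix},\qquad\Sigma_s=\operatorname{diag}(1,\sigma).
$$
Up to a factor $1+O(\sqrt h)$ in each entry, the matrices $\Sigma_s-A_s\Sigma_sA_s^{\rm T}$ and $\Sigma_s-A_s^{\rm T}\Sigma_sA_s$ equal
$$
\begin{bmatrix}h^2&\mp h^{3/2}\\\mp h^{3/2}&2h\end{bmatrix}.
$$
They are therefore positive definite for small $h$. Let $B_s$ and $C_s$ be their square roots. Take the direct sum of $(A_s,B_s,C_s)$ and
$$
A_f=\begin{bmatrix}0&0\\\alpha^{-1/2}&0\end{bmatrix},\qquad B_f=\begin{bmatrix}\sqrt\alpha\\0\end{bmatrix},\qquad C_f=\begin{bmatrix}0\\\sqrt\beta\end{bmatrix}.
$$
Its Gramians are
$$
P=\operatorname{diag}(1,\sigma,\alpha,1),\qquad Q=\operatorname{diag}(1,\sigma,\beta/\alpha,\beta),
$$
and its Hankel singular values are $1,\sigma,\sqrt\beta,\sqrt\beta$.

As $h\to0$, the matrix $(A_s-I)/h$ converges to a matrix with the distinct eigenvalues $(-1\pm\mathrm i\sqrt3)/2$. Hence $\|A_s^k\|_2\lesssim(1-h/4)^k$ for small $h$. Since $A_f^2=0$, we obtain $T_1\le c/h$ with an absolute constant $c$. Choose $h=c/T$. If $c_1$ is large enough, then $h$ is as small as required above and
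$$
h^2\le\tfrac12\sqrt\alpha\,\beta. \tag{4.1}
$$

For $0\le\tau\le1$ define
$$
\begin{aligned}
\widetilde S&=\big[\sqrt{1-\alpha}\,(e_1+\alpha e_3),\ \ e_4,\ \ \sqrt{(1-\alpha)\sigma}\,e_2\big],\\
\widetilde R&=\big[\sqrt{1-\beta}\,(e_1+\tau\beta e_4),\ \ \sqrt{\beta/\alpha}\,e_3,\ \ \sqrt{(1-\beta)\sigma}\,e_2\big].
\end{aligned}
$$
Both $P-\widetilde P$ and $Q-\widetilde Q$ are diagonally dominant, with diagonal entries in $[0,\alpha]$ and $[0,\beta]$, respectively. Thus they are positive semidefinite, with norms at most $2\alpha$ and $2\beta$.

With $\omega=\sqrt{(1-\alpha)(1-\beta)}$,
$$
\widetilde S^{\rm T}\widetilde R=\begin{bmatrix}\omega&\sqrt{(1-\alpha)\alpha\beta}&0\\\tau\beta\sqrt{1-\beta}&0&0\\0&0&\omega\sigma\end{bmatrix}.
$$
The largest singular value is simple and belongs to the leading $2\times2$ block. Its left and right singular vectors $u,v$ can be taken nonnegative. The singular vector equations then give $u_2/u_1\le\beta/\omega$ and $v_2/v_1\le\sqrt{\alpha\beta}/\omega$. Consequently $X$ and $Y$ are multiples of
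$$
(1,0,\alpha,\kappa_1)^{\rm T}\quad\text{and}\quad(1,0,\kappa_2,\tau\beta)^{\rm T},
$$
where $\kappa_1,\kappa_2\in[0,2\beta]$ depend continuously on $\tau$. The reduced pole is
$$
z(\tau)=\frac{1-h^2+\tau\sqrt\alpha\,\beta}{1+\alpha\kappa_2+\tau\beta\kappa_1}.
$$
The denominator lies in $[1,1+4\alpha\beta]$, and $4\alpha\beta\le0.4\sqrt\alpha\,\beta$. By (4.1), $0<z(0)<1<z(1)$.

Let $\tau_*$ be the first solution of $z(\tau)=1$. The residue $C^{\rm T}XY^{\rm T}B$ is continuous in $\tau$ and never vanishes, because $B_s$ and $C_s$ are nonsingular. Taking $\tau=\tau_*$ proves the first assertion, and letting $\tau\uparrow\tau_*$ proves the second. ∎

**Remark 4.1.** For $\alpha=\beta\to0$ and $\sqrt\alpha\,\beta T^2=c_1$, the gap $\sigma_1-\sigma_2=\sqrt h$ is of order $\alpha^{3/8}\gg\sqrt\alpha$. The example then satisfies the gap condition of [15, Theorem 4.1].

### 4.2 Loss in the error bound

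**Theorem 4.2.** *For $0<\alpha<1$ and $T>1$,*
$$
\varrho(\alpha,0,T)\ge\frac{1+\sqrt{1+\alpha(2T-1)}}2\ge\sqrt{1+\alpha T/4}.
$$
*Systems with $n=2$ and $r=m=p=1$ suffice.*

*Proof.* Fix distinct $\rho_1,\rho_2\in[0,1)$ with $1/(1-\rho_1)<T$, and put $g_i=\sqrt{1-\rho_i^2}$. For $\eta\downarrow0$ consider
$$
A=\begin{bmatrix}\rho_1&-g_1g_2\\0&\rho_2\end{bmatrix},\qquad B=\begin{bmatrix}g_1\\\eta g_2\end{bmatrix},\qquad C=\begin{bmatrix}g_1\\\rho_1g_2\end{bmatrix}.
$$
In this proof the $O$-terms may depend on the fixed parameters. Since $A^{\rm T}A+CC^{\rm T}=I$, we have $Q=I$. Put
$$
\phi=\frac{g_1g_2}{1-\rho_1\rho_2},\qquad\psi=\frac{\rho_2-\rho_1}{1-\rho_1\rho_2}\ne0,\qquad\text{so that }\phi^2+\psi^2=1.
$$
Equation (2.1) gives $P_{11}=1+O(\eta)$, $P_{12}=\eta\phi+O(\eta^2)$ and $P_{22}=\eta^2$. Hence $P=s_1s_1^{\rm T}+s_2s_2^{\rm T}$ with
$$
s_1=[\,1+O(\eta);\ \eta\phi+O(\eta^2)\,],\qquad s_2=[\,0;\ \eta\psi+O(\eta^2)\,].
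$$
In particular $\sigma_1\to1$ and $\sigma_2=\eta|\psi|+O(\eta^2)$. Dominated convergence gives $T_1\to1/(1-\rho_1)<T$.

Take $\widetilde Q=I$ and $\widetilde S=(s_1-\sqrt\alpha\,s_2)/\sqrt{1+\alpha}$. Then
$$
P-\widetilde P=\frac{(\sqrt\alpha\,s_1+s_2)(\sqrt\alpha\,s_1+s_2)^{\rm T}}{1+\alpha},
$$
whose norm tends to $\alpha/(1+\alpha)$. So (3.1) holds for small $\eta$.

The reduced model is the orthogonal projection onto the span of $[1;\ell]$, where $\ell=\eta(\phi-\sqrt\alpha\,\psi)+O(\eta^2)$. Up to $O(\eta^2)$, its state, input and output coefficients are $\rho_1-g_1g_2\ell$, $g_1$ and $g_1+\rho_1g_2\ell$. Therefore
$$
H(1)=1+\rho_1-\eta(1+\rho_2),\qquad\widetilde H_{\rm bt}(1)=1+\rho_1-\frac{g_1g_2}{1-\rho_1}\,\ell+O(\eta^2).
$$
The identity $1+\rho_2-\phi g_1g_2/(1-\rho_1)=(1+\rho_2)\psi$ now yields
$$
\lim_{\eta\downarrow0}\frac{|H(1)-\widetilde H_{\rm bt}(1)|}{2\sigma_2}
=\frac12\left(1+\rho_2+\sqrt{1-\rho_2^2}\,\sqrt{\alpha\,\frac{1+\rho_1}{1-\rho_1}}\right).
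$$
The supremum over the admissible $\rho_1,\rho_2$ is the first asserted bound. The second follows by squaring. ∎

**Remark 4.2.** Approximation from below is essential for a multiplicative bound. In the same system take $\widetilde S=[1;\ell]$ with a small fixed $\ell\ne0$. As $\eta\to0$, the Gramian error is $O(|\ell|)$ and the transfer function error has a nonzero limit, while $\sigma_2\to0$.

## 5 The matching upper bound

We use the following normalization throughout this section.

> **Setup.** Assume (3.1) with $\beta\le\alpha\le1/10$, and let $T\ge T_r$ and $\mu=\sqrt\alpha\,\beta T^2$. Scale the system so that $\sigma_r=1$, and write $\tilde\sigma=\tilde\sigma_r$. The errors $E=P-\widetilde P$ and $F=Q-\widetilde Q$ satisfy
> $$0\preceq E\preceq P,\quad0\preceq F\preceq Q,\quad E\preceq\alpha Q^{-1},\quad F\preceq\beta P^{-1}. \tag{5.1}$$
> These relations are invariant under changes of state coordinates. Use the columns of $X$, followed by a basis of $\ker Y^{\rm T}$, as the new basis. Then $X=Y=[I_r;0]$, the reduced state matrix is $A_{11}$, and
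> $$\widetilde P=\operatorname{diag}(\widetilde\Sigma_1,\widetilde P_{22}),\quad\widetilde Q=\operatorname{diag}(\widetilde\Sigma_1,\widetilde Q_{22}),\quad\lambda_1(\widetilde P_{22}\widetilde Q_{22})\le1. \tag{5.2}$$

By (3.2), $1-2\alpha\le\tilde\sigma^2\le1$. A vector $x=[v;0]$ equals both $\widetilde Py$ and $\widetilde Qy$ for $y=[\widetilde\Sigma_1^{-1}v;0]$. Since $\widetilde PP^{-1}\widetilde P\preceq\widetilde P$, and likewise for $Q$,
$$
\max\{\|x\|_{P^{-1}}^2,\|x\|_{Q^{-1}}^2\}\le v^{\rm H}\widetilde\Sigma_1^{-1}v\le\tilde\sigma^{-2}\min\{\|x\|_P^2,\|x\|_Q^2\}\qquad\text{for }x=[v;0]. \tag{5.3}
$$

### 5.1 Stability

The case $\beta=0$ of the next theorem is the known fact that one exact Gramian preserves stability; see [7].

**Theorem 5.1.** *In the Setup, if $\mu\le1/32$, then all eigenvalues of $A_{11}$ lie in the open unit disk.*

*Proof.* Suppose that $A_{11}v=zv$ with $|z|\ge1$. Normalize $x=[v;0]$ by $\|x\|_Q=1$, and let $y$ be as above. The first block of $d=x-z^{-1}Ax$ vanishes. Since $z^{-1}A$ is a contraction in both norms,
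$$
\|d\|_{P^{-1}}^2\le2|x^{\rm H}P^{-1}d|,\qquad\|d\|_Q^2\le2|x^{\rm H}Qd|.
$$
We have $x^{\rm H}P^{-1}d=-y^{\rm H}EP^{-1}d$. By (5.1) and (5.3),
$$
\|Ey\|_{P^{-1}}^2\le y^{\rm H}Ey\le\alpha\|y\|_{Q^{-1}}^2\le\alpha\,v^{\rm H}\widetilde\Sigma_1^{-3}v\le\alpha\tilde\sigma^{-4}.
$$
Thus $\|d\|_{P^{-1}}\le2\sqrt\alpha\,\tilde\sigma^{-2}$. Next, $x^{\rm H}Qd=x^{\rm H}Fd$ by (5.2), so
$$
\|d\|_Q^2\le2\beta\|x\|_{P^{-1}}\|d\|_{P^{-1}}\le4\sqrt\alpha\,\beta\,\tilde\sigma^{-3}.
$$

On the other hand, telescoping gives $\|x-z^{-k}A^kx\|_Q\le k\|d\|_Q$. Note that $d\neq0$, because $A$ is stable. By (2.5) and (5.3),
$$
\frac T{\tilde\sigma}\ge\sum_{k\ge0}\|A^kx\|_Q\ge\sum_{k\ge0}\max\{0,1-k\|d\|_Q\}\ge\frac1{2\|d\|_Q}.
$$
Combining the last two displays gives $16\mu\ge\tilde\sigma^5\ge0.8^{5/2}>1/2$, a contradiction. ∎

In the rest of this section, $\alpha$ and $\mu$ are below a sufficiently small absolute constant $c_0$. The constants in $\lesssim$ and $O(\cdot)$ are absolute and do not grow when $c_0$ is decreased.

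### 5.2 Schur complements of the Gramians

Put
$$
J=P_{21}P_{11}^{-1},\quad K=Q_{11}^{-1}Q_{12},\quad\widehat P=P_{22}-JP_{12},\quad\widehat Q=Q_{22}-Q_{21}K,
$$
and $\hat\sigma_j=\lambda_j(\widehat P\widehat Q)^{1/2}$. For $v$ in the retained block and $w$ in the discarded block, define
$$
|v|_{\rm c}=\|v\|_{P_{11}^{-1}},\quad|v|_{\rm o}=\|v\|_{Q_{11}},\qquad|w|_{\rm c}=\|w\|_{\widehat P^{-1}},\quad|w|_{\rm o}=\|w\|_{\widehat Q}.
$$
Block elimination gives
$$
\|[v;w]\|_{P^{-1}}^2=|v|_{\rm c}^2+|w-Jv|_{\rm c}^2,\qquad\|[v;w]\|_Q^2=|v+Kw|_{\rm o}^2+|w|_{\rm o}^2. \tag{5.4}
$$

**Lemma 5.1.** *The following hold for all $v$ and $w$.*

*(a) $|v|_{\rm c}\le\tilde\sigma^{-1}\|[v;w]\|_Q$. In particular, $|v|_{\rm c}\le\tilde\sigma^{-1}|v|_{\rm o}$.*

*(b) The couplings satisfy*
$$
|Kw|_{\rm o}\lesssim\beta|w|_{\rm c},\quad|Kw|_{\rm o}\lesssim\sqrt\beta\,|w|_{\rm o},\quad|Jv|_{\rm o}\lesssim\alpha|v|_{\rm c},\quad|Jv|_{\rm c}\lesssim\sqrt\alpha\,|v|_{\rm c}.
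$$

*(c) $\hat\sigma_j\le(1+O(\alpha))\,\sigma_{r+j}$ for $1\le j\le n-r$. In particular, $|w|_{\rm o}\le\hat\sigma_1|w|_{\rm c}\lesssim|w|_{\rm c}$.*

*Proof.* Part (a) follows from $P_{11}^{-1}\preceq\widetilde\Sigma_1^{-1}\preceq\tilde\sigma^{-2}\widetilde\Sigma_1$ and $\operatorname{diag}(\widetilde\Sigma_1,0)\preceq Q$.

For (b), note that $Q_{12}=F_{12}$, and that $F_{11}\preceq\beta\tilde\sigma^{-2}Q_{11}$ by (5.1) and (5.3). The Cauchy–Schwarz inequality for $F$ gives
$$
|v^{\rm H}Q_{11}Kw|^2\lesssim\beta\,|v|_{\rm o}^2\;w^{\rm H}F_{22}w,\qquad\text{hence}\qquad|Kw|_{\rm o}^2\lesssim\beta\,w^{\rm H}F_{22}w.
$$
By (5.1) and (5.4), $w^{\rm H}F_{22}w$ is at most $\beta|w|_{\rm c}^2$, and also at most $|Kw|_{\rm o}^2+|w|_{\rm o}^2$. This proves both bounds on $K$. Interchanging $P$ and $Q$ gives
$$
\|J^{\rm T}w\|_{P_{11}}\lesssim\alpha\|w\|_{\widehat Q^{-1}},\qquad\|J^{\rm T}w\|_{P_{11}}\lesssim\sqrt\alpha\,\|w\|_{\widehat P},
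$$
and the bounds on $J$ follow by taking adjoints.

For (c), (5.1) gives $\widehat P\preceq\widetilde P_{22}+\alpha\widehat Q^{-1}$ and $\widehat Q\preceq\widetilde Q_{22}+\beta\widehat P^{-1}$. Monotonicity of Schur complements gives $\widetilde Q_{22}\preceq\widehat Q$. Therefore
$$
\hat\sigma_1^2\le\lambda_1(\widehat P\widetilde Q_{22})+\beta\le\lambda_1(\widetilde P_{22}\widetilde Q_{22})+\alpha+\beta\le1+2\alpha.
$$
Choose a $j$-dimensional space of vectors $w$ on which $|w|_{\rm o}\ge\hat\sigma_j|w|_{\rm c}$. The vectors $x=[v;Jv+w]$ form a space of dimension $r+j$. By (5.4), (a) and (b), they satisfy $\|x\|_{P^{-1}}^2=|v|_{\rm c}^2+|w|_{\rm c}^2$ and
$$
\|x\|_Q^2\ge(1-O(\alpha))(|v|_{\rm o}^2+|w|_{\rm o}^2)-2|v|_{\rm o}|Kw|_{\rm o}.
$$

- If $\hat\sigma_j\ge1/2$, then $|Kw|_{\rm o}\lesssim\beta|w|_{\rm c}\lesssim\alpha|w|_{\rm o}$. Moreover $|v|_{\rm o}^2\ge\tilde\sigma^2|v|_{\rm c}^2\ge(1-4\alpha)\hat\sigma_j^2|v|_{\rm c}^2$.
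- If $\hat\sigma_j<1/2$, then $2|v|_{\rm o}|Kw|_{\rm o}\le\frac12|v|_{\rm o}^2+O(\alpha)|w|_{\rm o}^2$. Moreover $(\frac12-O(\alpha))|v|_{\rm o}^2\ge\hat\sigma_j^2|v|_{\rm c}^2$.

In either case $\|x\|_Q^2\ge(1-O(\alpha))\hat\sigma_j^2\|x\|_{P^{-1}}^2$. The Courant–Fischer theorem for the pair $(Q,P^{-1})$ proves (c). ∎

### 5.3 The discarded block of the resolvent

Fix $z$ with $|z|=1$, and put
$$
M=(I-\bar zA)^{-1},\qquad\mathcal B=MB=\begin{bmatrix}\mathcal B_1\\\mathcal B_2\end{bmatrix},\qquad\mathcal C=C^{\rm T}M=[\mathcal C_1,\ \mathcal C_2].
$$
Equations (2.1) become
$$
MP+PM^{\rm H}=P+\mathcal B\mathcal B^{\rm H},\qquad QM+M^{\rm H}Q=Q+\mathcal C^{\rm H}\mathcal C. \tag{5.5}
$$
By Theorem 5.1, $I-\bar zA_{11}$ is nonsingular. Hence so is $M_{22}$, and $(I-\bar zA_{11})^{-1}=M_{11}-M_{12}M_{22}^{-1}M_{21}$. It follows that
$$
z\big(H(z)-\widetilde H_{\rm bt}(z)\big)=\mathcal C_2M_{22}^{-1}\mathcal B_2. \tag{5.6}
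$$

Define
$$
N_P=M_{22}-JM_{12},\quad\widehat{\mathcal B}=\mathcal B_2-J\mathcal B_1,\qquad N_Q=M_{22}-M_{21}K,\quad\widehat{\mathcal C}=\mathcal C_2-\mathcal C_1K.
$$
Since $[-J,I]P=[0,\widehat P]$ and $Q[-K;I]=[0;\widehat Q]$, congruence in (5.5) gives
$$
N_P\widehat P+\widehat PN_P^{\rm H}=\widehat P+\widehat{\mathcal B}\widehat{\mathcal B}^{\rm H},\qquad\widehat QN_Q+N_Q^{\rm H}\widehat Q=\widehat Q+\widehat{\mathcal C}^{\rm H}\widehat{\mathcal C}. \tag{5.7}
$$
For exact Gramians, $N_P=N_Q=M_{22}$. The next lemma describes the differences in general. It uses the additional norm
$$
|w|_*=|w|_{\rm o}+T^{-1/2}\|\widehat{\mathcal C}w\|_2 .
$$

**Lemma 5.2.** *For all $u$ and $v$,*
$$
|\mathcal B_1u|_{\rm c}+|\widehat{\mathcal B}u|_{\rm o}\lesssim\sqrt T\,\|u\|_2,\qquad\|\mathcal C_1v\|_2\lesssim\sqrt T\,|v|_{\rm o}. \tag{5.8}
$$
*Moreover, there are matrices $U,V,W,D_P,D_Q$ such that*
$$
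M_{22}=N_Q+\widehat{\mathcal B}U+V+D_Q=N_P+W+D_P \tag{5.9}
$$
*and, for all $w$,*
$$
\begin{gathered}
\sqrt T\,\|Uw\|_2+|Vw|_{\rm c}\lesssim\beta T|w|_{\rm c},\\
|Ww|_{\rm o}\lesssim\alpha T|w|_*,\qquad|Ww|_{\rm c}\lesssim\sqrt\alpha\,T|w|_*,\\
|D_Qw|_{\rm o}\lesssim\sqrt{\alpha\beta}\,T|w|_{\rm o},\qquad|D_Pw|_{\rm c}\lesssim\sqrt{\alpha\beta}\,T|w|_{\rm c}.
\end{gathered} \tag{5.10}
$$

*Proof.* Both norms on the right of (2.5) are $\lesssim|v|_{\rm o}$ for $x=[v;0]$, by (5.3). Both are $\lesssim|w|_{\rm c}$ for $x=[0;w]$, by (5.4) and Lemma 5.1. Since $M=\sum_k\bar z^kA^k$, inequality (2.5), together with Lemma 5.1(a) and (5.4), gives
$$
|M_{11}v|_{\rm c}+|M_{21}v|_{\rm o}\lesssim T|v|_{\rm o},\qquad|M_{12}w|_{\rm c}+|M_{22}w|_{\rm o}\lesssim T|w|_{\rm c}. \tag{5.11}
$$
By Lemma 5.1(b), it follows that
$$
|N_Pw|_{\rm o}+|N_Qw|_{\rm o}\lesssim T|w|_{\rm c}. \tag{5.12}
$$

For $x=[v;0]$, (5.5) gives $\|\mathcal C_1v\|_2^2\le2\|x\|_Q\|Mx\|_Q\lesssim T|v|_{\rm o}^2$. The bound on $\mathcal B_1$ is its dual. By (5.7) and (5.12),
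$$
\|\widehat Q^{1/2}\widehat{\mathcal B}\|_2^2\le2\|\widehat Q^{1/2}N_P\widehat P^{1/2}\|_2\,\hat\sigma_1\lesssim T.
$$
This proves (5.8).

Now multiply the first equation in (5.5) by $[-J,I]$ on the left and $[I;0]$ on the right. Multiply the second by $[I,0]$ on the left and $[-K;I]$ on the right. The results are
$$
\begin{aligned}
M_{21}&=(\widehat{\mathcal B}\mathcal B_1^{\rm H}-\widehat PM_{12}^{\rm H})P_{11}^{-1}+JM_{11}-N_PJ,\\
M_{12}&=\Phi+M_{11}K-KN_Q,\qquad\text{where }\Phi=Q_{11}^{-1}(\mathcal C_1^{\rm H}\widehat{\mathcal C}-M_{21}^{\rm H}\widehat Q).
\end{aligned}
$$
Thus (5.9) holds with
$$
\begin{gathered}
U=\mathcal B_1^{\rm H}P_{11}^{-1}K,\qquad V=-\widehat PM_{12}^{\rm H}P_{11}^{-1}K,\qquad W=J\Phi,\\
D_Q=(JM_{11}-N_PJ)K,\qquad D_P=J(M_{11}K-KN_Q).
\end{gathered}
$$
Taking adjoints in (5.8) and (5.11) gives
$$
\sqrt T\,\|Uw\|_2+|Vw|_{\rm c}\lesssim T|Kw|_{\rm c},\qquad|\Phi w|_{\rm o}\lesssim T|w|_*.
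$$
From (5.11), (5.12) and the bounds on $J$ we get
$$
|D_Qw|_{\rm o}\lesssim(\alpha+\sqrt\alpha)\,T|Kw|_{\rm o},\qquad|D_Pw|_{\rm c}\lesssim\sqrt\alpha\,\big(T|Kw|_{\rm o}+|KN_Qw|_{\rm o}\big).
$$
Lemma 5.1(a), (b) and (5.12) now yield (5.10). ∎

The decomposition provides a single matrix that satisfies Lyapunov inequalities for both Schur complements.

**Lemma 5.3.** *Let $\nu=1+\alpha T$. There is a number $t$ with $0\le t\lesssim\alpha T$ such that*
$$
N=N_Q+D_Q-W+tI=N_P+D_P-\widehat{\mathcal B}U-V+tI
$$
*satisfies*
$$
N\widehat P+\widehat PN^{\rm H}\succeq\nu\widehat P+(1-\alpha)\widehat{\mathcal B}\widehat{\mathcal B}^{\rm H},\qquad\widehat QN+N^{\rm H}\widehat Q\succeq\nu\widehat Q+(1-\alpha)\widehat{\mathcal C}^{\rm H}\widehat{\mathcal C}.
$$

*Proof.* The two expressions for $N$ agree by (5.9). The first, together with (5.7) and (5.10), gives
$$
2\operatorname{Re}w^{\rm H}\widehat QNw\ge\|\widehat{\mathcal C}w\|_2^2+(1+2t-O(\alpha T))|w|_{\rm o}^2-O(\alpha\sqrt T)\,\|\widehat{\mathcal C}w\|_2|w|_{\rm o}.
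$$
With $y=\widehat P^{-1}w$, the second gives
$$
2\operatorname{Re}y^{\rm H}N\widehat Py\ge\|\widehat{\mathcal B}^{\rm H}y\|_2^2+(1+2t-O(\alpha T))|w|_{\rm c}^2-O(\alpha\sqrt T)\,\|\widehat{\mathcal B}^{\rm H}y\|_2|w|_{\rm c}.
$$
The first mixed term is at most $\alpha\|\widehat{\mathcal C}w\|_2^2+O(\alpha T)|w|_{\rm o}^2$, and the second is treated in the same way. Take $t$ to be a sufficiently large absolute multiple of $\alpha T$. ∎

### 5.4 The error in the transfer function

**Theorem 5.2.** *There are absolute constants $c_0,c_1>0$ such that, if (3.1) holds with $0\le\beta\le\alpha\le c_0$, $T\ge T_r$ and $\sqrt\alpha\,\beta T^2\le c_0$, then*
$$
\|H-\widetilde H_{\rm bt}\|_{\mathcal H_\infty}\le2\sqrt{1+c_1\alpha T}\,\sum_{j>r}\sigma_j .
$$

*Proof.* Put $a=\sqrt{\alpha T}$ and $\mathcal E=2\sum_j\hat\sigma_j$. We shall use
$$
\alpha\le a^2,\quad\nu=1+a^2\le2T,\quad\beta T\le\sqrt{\alpha\beta}\,T\le\min\{a^2,\sqrt\mu\},\quad\mu T^{-1/2}\le a^3 .
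$$
By Lemma 5.3, Lemma A.1 applies to $N$ with $B_0=\sqrt{1-\alpha}\,\widehat{\mathcal B}$ and $C_0=\sqrt{1-\alpha}\,\widehat{\mathcal C}$.

The reduced model is stable, so it suffices to bound (5.6) on the unit circle. Fix a unit vector $u$, and let $w=M_{22}^{-1}\mathcal B_2u$. We must estimate
$$
\mathcal C_2w=\widehat{\mathcal C}w+\mathcal C_1Kw .
$$

*Step 1: comparison with $N$.* Put $f=J\mathcal B_1u$. Then $M_{22}w=\widehat{\mathcal B}u+f$, and $|f|_{\rm c}\lesssim a$ by Lemma 5.1(b) and (5.8). Define
$$
u'=u-Uw,\qquad g=f-Vw,\qquad\xi=N^{-1}(\widehat{\mathcal B}u'+g).
$$
By (5.9), $(N_Q+D_Q)w=N\xi$. Hence $d=w-\xi$ satisfies $(N_Q+D_Q)d=(tI-W)\xi$. From (5.7) and (5.10),
$$
\|\widehat{\mathcal C}d\|_2^2+|d|_{\rm o}^2=2\operatorname{Re}d^{\rm H}\widehat QN_Qd\lesssim a^2|\xi|_*|d|_{\rm o}+\sqrt\mu\,|d|_{\rm o}^2 .
$$
Since $\mu$ is small, the last term can be absorbed on the left. We obtain
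$$
\|\widehat{\mathcal C}d\|_2+|d|_{\rm o}\lesssim a^2|\xi|_*,\qquad\text{and so}\qquad|w|_*\lesssim\nu|\xi|_*. \tag{5.13}
$$
Also $\|\mathcal C_1Kw\|_2\lesssim\sqrt{\beta T}\,|w|_{\rm o}\le a|\xi|_{\rm o}+|d|_{\rm o}$. Therefore
$$
\|\mathcal C_2w\|_2\le\big(1+O(a^2T^{-1/2})\big)\|\widehat{\mathcal C}\xi\|_2+O(a+a^2)\,|\xi|_{\rm o}. \tag{5.14}
$$

*Step 2: bounds up to a constant factor.* By (5.9), $N_Pw=\widehat{\mathcal B}u+f-Ww-D_Pw$. In view of (5.7), inequality (A.2) applies to $N_P$, with $1$ in place of $\nu$. It gives
$$
|w|_{\rm c}\lesssim1+a+\sqrt\alpha\,T|w|_*+\sqrt\mu\,|w|_{\rm c}.
$$
Absorb the last term, and use (5.10) and (5.13), to get
$$
\sqrt T\,\|Uw\|_2+|Vw|_{\rm c}\lesssim\beta T\sqrt\nu+\mu\nu|\xi|_*. \tag{5.15}
$$
Thus $\chi=\|u'\|_2+|g|_{\rm c}/\sqrt\nu$ satisfies $\chi\lesssim1+\mu\sqrt\nu\,|\xi|_*$.

Conversely, (A.2), (A.3) and (5.8) give
$$
\sqrt\nu\,|\xi|_{\rm o}\lesssim\hat\sigma_1\chi,\qquad\sqrt\nu\,\|\widehat{\mathcal C}\xi\|_2\lesssim|\widehat{\mathcal B}u'+g|_{\rm o}\lesssim\sqrt T\,\chi .
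$$
Hence $\sqrt\nu\,|\xi|_*\lesssim\chi$. It follows that $\chi\lesssim1+\mu\chi$, and so $\chi\lesssim1$. We may now apply (A.4) with $\lambda$ a large absolute constant. Altogether,
$$
|\xi|_*\lesssim1,\qquad|\xi|_{\rm o}\lesssim\hat\sigma_1/\sqrt\nu,\qquad\|\widehat{\mathcal C}\xi\|_2\lesssim\mathcal E. \tag{5.16}
$$
Since $a^2T^{-1/2}\le a$, inserting (5.16) in (5.14) proves
$$
\|\mathcal C_2w\|_2\lesssim a\,\mathcal E\qquad\text{if }a\ge1. \tag{5.17}
$$

*Step 3: the case $a\le1$.* Now (5.15) and (5.16) give $\|u'\|_2\le1+O(a^2)$ and
$$
|g|_{\rm c}\lesssim a+\mu|\xi|_{\rm o}+\mu T^{-1/2}\|\widehat{\mathcal C}\xi\|_2 .
$$
By (5.16) the last term is both $O(1)$ and $O(a^3\mathcal E)$, so its square is $O(a^2\mathcal E)$. Using $\hat\sigma_1\lesssim\min\{1,\mathcal E\}$, we obtain
$$
\hat\sigma_1|g|_{\rm c}^2\lesssim a^2\mathcal E+\mu^2|\xi|_{\rm o}^2/\hat\sigma_1 .
$$
Apply (A.4) with $\lambda=\max\{1,\|u'\|_2/\sqrt{1-\alpha}\}=1+O(a^2)$. The term containing $\mu^2$ can be absorbed on the left, which leaves
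$$
\|\widehat{\mathcal C}\xi\|_2+\frac{|\xi|_{\rm o}^2}{32\lambda\hat\sigma_1}\le(1+O(a^2))\,\mathcal E .
$$
The last term of (5.14) is at most $|\xi|_{\rm o}^2/(32\lambda\hat\sigma_1)+O(a^2\hat\sigma_1)$. Hence
$$
\|\mathcal C_2w\|_2\le(1+O(a^2))\,\mathcal E\qquad\text{if }a\le1. \tag{5.18}
$$

Finally, $\mathcal E\le(1+O(\alpha))\,2\sum_{j>r}\sigma_j$ by Lemma 5.1(c). The theorem follows from (5.17) and (5.18). ∎

## 6 Continuous-time systems

In this section $A$ is Hurwitz, the realization of $H(s)=C^{\rm T}(sI-A)^{-1}B$ is minimal, and
$$
AP+PA^{\rm T}+BB^{\rm T}=0,\qquad A^{\rm T}Q+QA+CC^{\rm T}=0 .
$$
The $\mathcal H_\infty$ norm refers to the right half-plane. The method analyzed in [15] is (3.3) with $s$ in place of $z$.

### 6.1 Ordinary truncation

**Theorem 6.1.** *For $\delta>0$, the system*
$$
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B=\sqrt2\begin{bmatrix}\delta\\1\end{bmatrix},\qquad C=\sqrt2\begin{bmatrix}0\\1\end{bmatrix}
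$$
*has $\sigma_1-\sigma_2=\delta$. For each $0\le\epsilon<2\delta^2$ there is $0\prec\widetilde P\preceq P$ with $\|P-\widetilde P\|_2=\epsilon$ such that, for $\widetilde Q=Q$ and $r=1$,*
$$
\|H-\widetilde H_{\rm bt}\|_{\mathcal H_\infty}\ge2\sigma_2+\frac{2\epsilon}{2\delta^2-\epsilon}.
$$
*The Hankel-norm error also tends to infinity as $\epsilon\uparrow2\delta^2$.*

*Proof.* With $f=[1;-1]$, the Gramians are $Q=I$ and $P=\operatorname{diag}((1+\delta)^2,1)+\delta^2ff^{\rm T}$. The trace and determinant of $P$ show that
$$
\sigma_{1,2}=\sqrt{\delta^2+(1+\delta/2)^2}\pm\delta/2 .
$$
Take $\widetilde P=P-\frac\epsilon2ff^{\rm T}$, and put $\theta=(\delta+\delta^2/2)/(\delta^2-\epsilon/2)$. The dominant unit eigenvector $x$ of $\widetilde P$ has $x_1/x_2=-\theta-\sqrt{1+\theta^2}$, and
$$
\widetilde H_{\rm bt}(s)=\frac{2x_2(\delta x_1+x_2)}{s+x_2^2}.
$$
Since $H(0)=-2\delta$,
$$
H(0)-\widetilde H_{\rm bt}(0)=2\delta\big(\theta+\sqrt{1+\theta^2}\big)-2-2\delta .
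$$
At $\epsilon=0$ this equals $2\sigma_2$. As $\epsilon$ grows, $\theta$ increases, and the term $2\delta\theta$ alone grows by at least $2\epsilon/(2\delta^2-\epsilon)$. The last assertion holds because $\widetilde H_{\rm bt}$ has Hankel norm $|\widetilde H_{\rm bt}(0)|/2$. ∎

Here $A$ is fixed and $P,Q\to I$ as $\delta\to0$. For ordinary truncation in continuous time, no positive tolerance independent of the gap keeps these errors bounded. A restriction of order $\epsilon\lesssim\delta^2$, as imposed in [15], is necessary even when one Gramian is exact.

### 6.2 A shifted variant

Fix $\zeta>0$ and form the Cayley transform
$$
A_\zeta=(\zeta I+A)(\zeta I-A)^{-1},\quad B_\zeta=\sqrt{2\zeta}\,(\zeta I-A)^{-1}B,\quad C_\zeta^{\rm T}=\sqrt{2\zeta}\,C^{\rm T}(\zeta I-A)^{-1}.
$$
With the same $X$ and $Y$ as in (3.3), define
$$
\widetilde H_\zeta(s)=H(\zeta)+C_\zeta^{\rm T}X\left(\frac{\zeta+s}{\zeta-s}\,I-Y^{\rm T}A_\zeta X\right)^{-1}Y^{\rm T}B_\zeta .
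$$
For exact Gramians this is the generalized singular perturbation approximation [9, 11]. It has degree at most $r$ and generally has a feedthrough term. Computing it requires solving with $\zeta I-A$ for $r+m$ right-hand sides.

**Corollary 6.1.** *Let $T$ bound the memory $T_r$ of $(A_\zeta,B_\zeta,C_\zeta)$. Suppose that (3.1) holds with $\beta\le\alpha\le c_0$ and $\sqrt\alpha\,\beta T^2\le c_0$. Then $\widetilde H_\zeta$ is stable and*
$$
\|H-\widetilde H_\zeta\|_{\mathcal H_\infty}\le2\sqrt{1+c_1\alpha T}\,\sum_{j>r}\sigma_j .
$$
*The lower bounds of Theorem 3.1 hold for this variant as well.*

*Proof.* The Cayley transform is a bijection between stable minimal continuous-time and discrete-time systems, and it preserves both Gramians. The map $z=(\zeta+s)/(\zeta-s)$ takes the right half-plane onto the exterior of the unit disk, and
$$
H(s)=H(\zeta)+C_\zeta^{\rm T}(zI-A_\zeta)^{-1}B_\zeta .
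$$
Apply the results of Sections 4 and 5 to the transformed system. ∎

For example, let $A$ be symmetric negative definite with condition number $\kappa$, and let $\zeta$ be the geometric mean of the extreme eigenvalues of $-A$. Then $\|A_\zeta\|_2=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By (2.4), one may take $T$ of order $\sqrt\kappa\,\big(1+\ln(\sqrt{\|P\|_2\|Q\|_2}/\sigma_r)\big)$. Normalized errors of order $\kappa^{-2/3}$ then suffice, up to a power of this logarithm.

## 7 Concluding remarks

For discrete-time systems with Gramians approximated from below, Theorem 3.1 identifies both the tolerance at which approximate balanced truncation can break down and the loss in the classical bound below that tolerance. Neither involves a singular value gap, the stability margin of the exact reduced model, or an explicit dependence on the dimensions. In continuous time, the same conclusions hold for the shifted variant and fail for ordinary truncation.

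We have not optimized $c_0$ and $c_1$, and the theorem does not locate the transition within the range $c_0<\mu<c_1$. The worst case is also taken over all realizations. The example in Theorem 4.1 has Gramians of norm one, but $\|A\|_2$ is of order $\alpha^{-1/2}$. Whether a bound on $\|A\|_2$ permits a larger tolerance is left open.

## Appendix A. A lemma on Lyapunov inequalities

The proof of (A.4) refines the familiar argument that bounds the $L^1$ norm of an impulse response by twice the sum of its Hankel singular values; see [5]. The extra term on its left side is what absorbs the perturbations in Section 5.4.

**Lemma A.1.** *Let $\widehat P,\widehat Q\succ0$ and $\nu>0$, and suppose that*
$$
N\widehat P+\widehat PN^{\rm H}\succeq\nu\widehat P+B_0B_0^{\rm H},\qquad\widehat QN+N^{\rm H}\widehat Q\succeq\nu\widehat Q+C_0^{\rm H}C_0. \tag{A.1}
$$
*Write $|\cdot|_{\rm c}=\|\cdot\|_{\widehat P^{-1}}$, $|\cdot|_{\rm o}=\|\cdot\|_{\widehat Q}$, $\hat\sigma_j=\lambda_j(\widehat P\widehat Q)^{1/2}$ and $\mathcal E=2\sum_j\hat\sigma_j$. Then $N$ is nonsingular. If $N\xi=B_0u+g$, then*
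$$
\sqrt\nu\,|\xi|_{\rm c}\le2\big(\|u\|_2+|g|_{\rm c}/\sqrt\nu\big), \tag{A.2}
$$
$$
\sqrt\nu\,\|C_0\xi\|_2\le|N\xi|_{\rm o}, \tag{A.3}
$$
*and, for every $\lambda>0$ with $\lambda\ge\|u\|_2$,*
$$
\|C_0\xi\|_2+\frac{\nu\,|\xi|_{\rm o}^2}{16\lambda\hat\sigma_1}\le\lambda\mathcal E+\frac{5\hat\sigma_1|g|_{\rm c}^2}{\lambda\nu}. \tag{A.4}
$$
*Inequality (A.2) requires only the first inequality in (A.1).*

*Proof.* Test the first inequality in (A.1) with $y=\widehat P^{-1}\xi$:
$$
\nu|\xi|_{\rm c}^2+\|B_0^{\rm H}y\|_2^2\le2\|B_0^{\rm H}y\|_2\|u\|_2+2|\xi|_{\rm c}|g|_{\rm c}.
$$
This implies $\nu|\xi|_{\rm c}^2\le2\|u\|_2^2+4|g|_{\rm c}^2/\nu$, and hence (A.2). Testing the second inequality with $\xi$ gives $\|C_0\xi\|_2^2\le2|\xi|_{\rm o}|N\xi|_{\rm o}-\nu|\xi|_{\rm o}^2$, and hence (A.3).

For (A.4), scale $(\xi,u,g)$ so that $\lambda=1$, and change coordinates so that $\widehat P=\widehat Q=\Sigma=\operatorname{diag}(\hat\sigma_j)$. Adding the inequalities (A.1) shows that $G=N+N^{\rm H}-\nu I$ satisfies $G\Sigma+\Sigma G\succeq0$. By Lyapunov's theorem, $G\succeq0$. Thus $L=N^{-1}$ exists, and
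$$
\|L\|_2\le2/\nu,\qquad L+L^{\rm H}\succeq\nu L^{\rm H}L .
$$

Let $b=B_0u$, let $c=C_0^{\rm H}v$ for an arbitrary unit vector $v$, and put $h=\operatorname{tr}\big(\Sigma(L+L^{\rm H})\big)$. Congruence with $L$ in (A.1), followed by taking traces, gives
$$
\|Lb\|_2^2\le h,\qquad\|L^{\rm H}c\|_2^2\le h. \tag{A.5}
$$
Set $N_1=N-\frac\nu4I$ and $Z=LN_1=I-\frac\nu4L$. Then $N_1+N_1^{\rm H}\succ0$, and (A.1) implies
$$
\int_0^\infty e^{-\tau N_1}bb^{\rm H}e^{-\tau N_1^{\rm H}}d\tau\preceq\Sigma,\qquad\int_0^\infty e^{-\tau N_1^{\rm H}}cc^{\rm H}e^{-\tau N_1}d\tau\preceq\Sigma .
$$
Moreover,
$$
L=2\int_0^\infty e^{-\tau N_1}Ze^{-\tau N_1}d\tau,\qquad Z^{\rm H}Z\preceq I-\tfrac{3\nu}{16}(L+L^{\rm H}).
$$
Consequently,
$$
|c^{\rm H}Lb|\le\int_0^\infty\Big(\|e^{-\tau N_1^{\rm H}}c\|_2^2+\|Ze^{-\tau N_1}b\|_2^2\Big)d\tau\le\operatorname{tr}\Sigma+\operatorname{tr}(\Sigma Z^{\rm H}Z)\le\mathcal E-\tfrac{3\nu}{16}h .
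$$
By (A.5) and $\xi=Lb+Lg$,
$$
|c^{\rm H}Lg|\le\tfrac\nu{16}h+\tfrac4\nu\|g\|_2^2,\qquad\tfrac\nu{16}\|\xi\|_2^2\le\tfrac\nu8h+\tfrac1{2\nu}\|g\|_2^2 .
$$
Add these three inequalities and maximize over $v$ to obtain
$$
\|C_0\xi\|_2+\tfrac\nu{16}\|\xi\|_2^2\le\mathcal E+\tfrac5\nu\|g\|_2^2 .
$$
Since $|\xi|_{\rm o}^2\le\hat\sigma_1\|\xi\|_2^2$ and $\|g\|_2^2\le\hat\sigma_1|g|_{\rm c}^2$, inequality (A.4) follows. ∎

## References

[1] U. M. Al-Saggaf and G. F. Franklin. An error bound for a discrete reduced order model of a linear multivariable system. *IEEE Trans. Automat. Control*, 32:815–819, 1987.

[2] P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. *SIAM J. Matrix Anal. Appl.*, 40:299–319, 2019.

[3] D. F. Enns. Model reduction with balanced realizations: an error bound and a frequency weighted generalization. In *Proc. 23rd IEEE Conference on Decision and Control*, pages 127–132, 1984.

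[4] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control*, 39:1115–1193, 1984.

[5] K. Glover, R. F. Curtain, and J. R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.*, 26:863–898, 1988.

[6] I. V. Gosea, S. Gugercin, and C. Beattie. Data-driven balancing of linear dynamical systems. arXiv:2104.01006, 2021.

[7] S. Gugercin and A. C. Antoulas. Model reduction of large-scale systems by least squares. *Linear Algebra Appl.*, 415:290–321, 2006.

[8] S. Gugercin, D. C. Sorensen, and A. C. Antoulas. A modified low-rank Smith method for large-scale Lyapunov equations. *Numer. Algorithms*, 32:27–55, 2003.

[9] C. Guiver. The generalised singular perturbation approximation for bounded real and positive real control systems. *Math. Control Relat. Fields*, 9:313–350, 2019.

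[10] D. Hinrichsen and A. J. Pritchard. An improved error estimate for reduced-order models of discrete-time systems. *IEEE Trans. Automat. Control*, 35:317–320, 1990.

[11] Y. Liu and B. D. O. Anderson. Singular perturbation approximation of balanced systems. *Internat. J. Control*, 50:1379–1405, 1989.

[12] A. Padovan. Non-intrusive balancing for data-driven model reduction with oblique projections. arXiv:2610.15219, 2026.

[13] L. Pernebo and L. M. Silverman. Model reduction via balanced state space representations. *IEEE Trans. Automat. Control*, 27:382–387, 1982.

[14] T. Reis. Operator-ADI balanced truncation of delay differential systems. arXiv:2609.31044, 2026.

[15] L.-H. Zhang and R.-C. Li. Quality of approximate balanced truncation. arXiv:2406.05665, 2024.
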